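# A short proof of the metric characterizations of α-well-posedness for parametric quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Fang and Huang characterized the α-well-posedness of parametric quasivariational inequalities by the condition that the approximate solution sets are nonempty and their diameters tend to zero. We give a short, self-contained proof that makes no use of the weak topology. The problems are posed on a closed subset of a Banach space. The bifunction is continuous and positively homogeneous of degree $\rho\in(0,2)$ in its last variable, and the constraint map is convex-valued and lower semicontinuous with a norm-closed graph. No subcontinuity is assumed. Under the same hypotheses, we characterize α-well-posedness in the generalized sense by the measure of noncompactness, for a normed parameter space of any dimension. For subodd pseudomonotone bifunctions, both results also hold for the Minty problem.

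**AMS subject classifications:** 49J40, 49K40

**Key words:** Quasivariational inequalities, α-well-posedness, approximate solutions, measure of noncompactness

## 1. Introduction

A minimization problem is well-posed in the sense of Tykhonov [15] if it has exactly one minimizer and all minimizing sequences converge to it. Furi and Vignoli [6] described well-posedness through the size of the sets of approximate minimizers, and criteria of their type have since been found for many other problems. Lucchetti and Patrone [11] brought well-posedness to variational inequalities, and Lignola and Morgan [10] introduced α-well-posedness. Lignola [9] treated quasivariational inequalities, while Fang and Hu [5] treated parametric inequalities defined by bifunctions. Hu, Fang and Huang [7] combined these settings. Their main result [7, Theorem 1] characterizes α-well-posedness by the diameters of the approximate solution sets. Its companion [7, Theorem 5] characterizes α-well-posedness in the generalized sense by their measures of noncompactness. Later criteria for related problems are due, among others, to Peng and Tang [13], Anh, Khanh and Van [1, 2], Sofonea and Xiao [14], Dey, Gibali and Reich [3], and Dey and Reich [4].

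The proofs in [7] rely on two compactness assumptions. For the diameter criterion, the constraint map is assumed to be weakly subcontinuous. Feasibility of a limit point is then obtained from a weakly convergent subsequence and the weak lower semicontinuity of the norm. For the noncompactness criterion, the parameter space is also assumed to be finite dimensional. This makes the approximate solution sets closed, so that Kuratowski's intersection theorem [8] applies, and the proof is completed by estimates in the Hausdorff metric. The route through Kuratowski's theorem is still followed in [4, Theorem 7], and finite dimensionality is still assumed in [3, Theorem 7].

This note removes these steps, and the two assumptions with them. We derive both criteria from one lemma, proved with norm convergence alone: the limit of an approximating sequence is a solution. The ingredients that remain are classical. The Cauchy sequence argument is the usual one for Furi–Vignoli criteria and appears in [4, 7]. The passage to the limit along a segment is Minty's device [12], in the form used in [7, Lemmas 2 and 3]. The arguments of Section 4 are the textbook ones relating total boundedness to sequential compactness, which also underlie Kuratowski's theorem. Our contribution is to show that they suffice. No result from the references is used in the proofs.

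## 2. Preliminaries and notations

Let $X$ be a real Banach space, $K\subset X$ a nonempty closed set, $P$ a normed space and $\alpha\ge0$. Convergence in $X$ and $P$ is norm convergence, $B(x,c)$ is the closed ball with center $x$ and radius $c$, and $d(x,\emptyset)=+\infty$. Given $S:P\times K\to2^K$ and $h:P\times K\times X\to[-\infty,+\infty]$, the Stampacchia problem with parameter $p$ is

$$SQVI_p:\quad\text{find } x\in K \text{ with } x\in S(p,x) \text{ and } h(p,x,x-y)\le0 \text{ for all } y\in S(p,x).$$

Its solution set is denoted by $S_p$. We use two hypotheses.

**(H1)** $h$ is continuous, and there is $\rho\in(0,2)$ such that $h(p,x,tv)=t^\rho h(p,x,v)$ for all $p,x,v$ and all $t>0$.

**(H2)** $S$ has convex values and a norm-closed graph, and is lower semicontinuous. The last condition means that if $(p_n,x_n)\to(p,x)$ in $P\times K$ and $z\in S(p,x)$, then there are $z_n\to z$ with $z_n\in S(p_n,x_n)$ for all large $n$.

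The following notions are those of [7].

**Definition 1.** *A sequence $\{x_n\}\subset K$ is α-approximating for $SQVI_p$ if there are $p_n\to p$, $\eta_n\downarrow0$ and $\epsilon_n\downarrow0$ such that, for every $n$,*

$$d(x_n,S(p_n,x_n))\le\eta_n,\qquad h(p_n,x_n,x_n-y)\le\frac\alpha2\|x_n-y\|^2+\epsilon_n\quad\forall y\in S(p_n,x_n).\tag{1}$$

**Definition 2.** *The family $\{SQVI_p:p\in P\}$ is α-well-posed if, for each $p$, the set $S_p$ consists of one point and all α-approximating sequences for $SQVI_p$ converge to it. The family is α-well-posed in the generalized sense if, for each $p$, the set $S_p$ is nonempty and each such sequence has a subsequence converging to a point of $S_p$.*

For $\delta,\epsilon,\eta>0$, let $T_p(\delta,\epsilon,\eta)$ be the set of those $x\in K$ for which some $q\in B(p,\delta)$ satisfies

$$d(x,S(q,x))\le\eta,\qquad h(q,x,x-y)\le\frac\alpha2\|x-y\|^2+\epsilon\quad\forall y\in S(q,x).\tag{2}$$

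This set grows with each of $\delta,\epsilon,\eta$. When $p$ is fixed, we write $T_n=T_p(1/n,1/n,1/n)$ and say "approximating" for "α-approximating for $SQVI_p$". The definitions give at once:

(a) $S_p\subset T_{n+1}\subset T_n$ for all $n$;

(b) if $x_n\in T_n$ for all $n$, then $\{x_n\}$ is approximating;

(c) each $T_m$ contains all but finitely many terms of any approximating sequence.

**Lemma 1.** *Assume (H1) and (H2). If an α-approximating sequence for $SQVI_p$ converges to $x$, then $x\in S_p$.*

**Proof.** Let $x_n\to x$ satisfy (1). Since $K$ is closed, $x\in K$. Choose $y_n\in S(p_n,x_n)$ with $\|y_n-x_n\|\le\eta_n+1/n$. Then $y_n\to x$, and so $x\in S(p,x)$ because the graph of $S$ is closed.

Let $y\in S(p,x)$ and $0<t\le1$. By convexity, $z=x+t(y-x)$ lies in $S(p,x)$, so there are $z_n\to z$ with $z_n\in S(p_n,x_n)$ for large $n$. Testing (1) with $z_n$ and letting $n\to\infty$, we obtain from (H1)

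$$t^\rho h(p,x,x-y)=h(p,x,x-z)\le\frac\alpha2t^2\|x-y\|^2.\tag{3}$$

Divide by $t^\rho$ and let $t\to0$. As $\rho<2$, this gives $h(p,x,x-y)\le0$. □

The main theorem needs nothing more. The rest of this section concerns the Minty problem

$$MQVI_p:\quad\text{find } x\in K \text{ with } x\in S(p,x) \text{ and } h(p,y,x-y)\le0 \text{ for all } y\in S(p,x),$$

with solution set $M_p$. Its approximating sequences and its sets $T^M_p(\delta,\epsilon,\eta)$ are defined by putting $y$ in the second argument of $h$ in (1) and (2). Definition 2 and properties (a)–(c) carry over. As in [7], we need a further hypothesis for this problem.

**(H3)** Each $h(p,\cdot,\cdot)$ is subodd and pseudomonotone. That is, for all $x,y\in K$ and $v\in X$,

$$h(p,x,v)+h(p,x,-v)\ge0,\qquad h(p,x,y-x)\ge0\ \Rightarrow\ h(p,y,x-y)\le0.$$

**Lemma 2.** *Assume (H1)–(H3). If an α-approximating sequence for $MQVI_p$ converges to $x$, then $x\in M_p$.*

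**Proof.** The proof of Lemma 1 gives $x\in S(p,x)$ and, in place of (3),

$$t^\rho h(p,x+t(y-x),x-y)\le\frac\alpha2t^2\|x-y\|^2$$

for $y\in S(p,x)$ and $0<t\le1$. Dividing by $t^\rho$ and letting $t\to0$, we get $h(p,x,x-y)\le0$ by continuity. Suboddness forces $h(p,x,y-x)\ge0$, and pseudomonotonicity then gives $h(p,y,x-y)\le0$. □

## 3. Characterizations of α-well-posedness by diameters

We now prove the main theorem, followed by its Minty counterpart.

**Theorem 1.** *Assume (H1) and (H2). The family $\{SQVI_p:p\in P\}$ is α-well-posed if and only if, for every $p\in P$,*

$$T_p(\delta,\epsilon,\eta)\ne\emptyset\quad\forall\delta,\epsilon,\eta>0,\qquad\operatorname{diam}T_p(\delta,\epsilon,\eta)\to0\ \text{ as }(\delta,\epsilon,\eta)\to(0,0,0).\tag{4}$$

**Proof.** Fix $p$. By monotonicity in $\delta,\epsilon,\eta$, condition (4) says that all $T_n$ are nonempty and $\operatorname{diam}T_n\to0$.

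Suppose that this holds. By (c), every approximating sequence is Cauchy. It therefore converges, and its limit lies in $S_p$ by Lemma 1. By (b), such a sequence exists, so $S_p\ne\emptyset$. By (a), $\operatorname{diam}S_p=0$. Thus $S_p$ is a single point, to which all approximating sequences converge.

Conversely, let the family be α-well-posed and $S_p=\{x\}$. Then $x\in T_n$ for all $n$. If the nonincreasing sequence $\operatorname{diam}T_n$ does not tend to $0$, there is $c>0$ with $\operatorname{diam}T_n>2c$ for all $n$. We can then choose $x_n\in T_n\setminus B(x,c)$. This sequence is approximating by (b), but does not converge to $x$, a contradiction. □

**Remark 1.** *Theorem 1 contains [7, Theorem 1]. That result assumes (H1), convex values and lower semicontinuity, together with two more properties of $S$. Whenever $(p_n,x_n)\to(p,x)$ and $y_n\in S(p_n,x_n)$, it requires that*

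*(i) if $y_n$ converges weakly to $y$, then $y\in S(p,x)$ ($(s,w)$-closedness);*

*(ii) $\{y_n\}$ has a weakly convergent subsequence ($(s,w)$-subcontinuity).*

*Property (i) implies that the graph of $S$ is norm-closed, so (H2) holds. Property (ii) is not needed, because the points $y_n$ in Lemma 1 already converge in norm.*

**Theorem 2.** *Assume (H1)–(H3). The family $\{MQVI_p:p\in P\}$ is α-well-posed if and only if (4) holds for every $p\in P$ with $T_p^M$ in place of $T_p$.*

**Proof.** The proof of Theorem 1 applies, with Lemma 2 in place of Lemma 1. □

Property (ii) forces every value of $S$ to be bounded. It therefore excludes even the following problem, to which Theorem 1 applies.

**Example 1.** *Let $X=K=P=\ell^2$, $S(p,x)=X$ and $h(p,x,v)=\langle x-p,v\rangle$. Then (H1) holds with $\rho=1$, and (H2) holds, but (ii) fails. Maximizing over $y$ shows that (2) is equivalent to $\|x-q\|\le\sqrt{2\alpha\epsilon}$. Hence*

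$$T_p(\delta,\epsilon,\eta)=B\big(p,\delta+\sqrt{2\alpha\epsilon}\big),$$

*and the family $\{SQVI_p:p\in P\}$ is α-well-posed by Theorem 1.*

## 4. Characterizations of α-well-posedness in the generalized sense

When several solutions are allowed, the diameter is replaced by the Kuratowski measure of noncompactness. For $A\subset X$, this is the infimum $\mu(A)$ of all $r>0$ such that finitely many sets of diameter less than $r$ cover $A$, with $\inf\emptyset=+\infty$.

**Theorem 3.** *Assume (H1) and (H2). The family $\{SQVI_p:p\in P\}$ is α-well-posed in the generalized sense if and only if, for every $p\in P$,*

$$T_p(\delta,\epsilon,\eta)\ne\emptyset\quad\forall\delta,\epsilon,\eta>0,\qquad\mu(T_p(\delta,\epsilon,\eta))\to0\ \text{ as }(\delta,\epsilon,\eta)\to(0,0,0).\tag{5}$$

**Proof.** Fix $p$. By monotonicity, (5) says that all $T_n$ are nonempty and $\mu(T_n)\to0$.

Suppose that this holds, and let $\{x_n\}$ be approximating. Given $r>0$, some $T_m$ is covered by finitely many sets of diameter less than $r$. By (c), these sets and finitely many singletons cover $\{x_n\}$. Thus $\{x_n\}$ is totally bounded and, $X$ being complete, has a convergent subsequence. The subsequence is again approximating, so its limit lies in $S_p$ by Lemma 1. By (b), an approximating sequence exists, and hence $S_p\neq\emptyset$.

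Conversely, let the family be α-well-posed in the generalized sense. Then $T_n\supset S_p\ne\emptyset$. If the nonincreasing sequence $\mu(T_n)$ does not tend to $0$, there is $c>0$ with $\mu(T_n)>2c$ for all $n$. No $T_n$ is then covered by finitely many balls of radius $c$, so we can choose successively

$$x_n\in T_n\setminus\bigcup_{k<n}B(x_k,c).$$

This sequence is approximating by (b). Any two of its terms are more than $c$ apart, so it has no convergent subsequence, a contradiction. □

**Theorem 4.** *Assume (H1)–(H3). The family $\{MQVI_p:p\in P\}$ is α-well-posed in the generalized sense if and only if (5) holds for every $p\in P$ with $T_p^M$ in place of $T_p$.*

**Proof.** The proof of Theorem 3 applies, with Lemma 2 in place of Lemma 1. □

**Remark 2.** *By the comparison in Remark 1, Theorems 2, 3 and 4 contain Theorems 3, 5 and 7 of [7], respectively. The last two of those results also assume that $P$ is finite dimensional. This serves to extract a convergent sequence of parameters from $B(p,\delta)$ when proving that the approximate solution sets are closed. We do not need these sets to be closed, and the only parameter sequences in our proofs converge to $p$ from the start.*
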